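# Hedging the Excess Loss of Structured Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

When concepts consist of $U$ out of $d\ge 2U$ components with losses in $[0,1]$, Component Hedge has regret at most $\sqrt{2\ell^\star K}+K$, where $\ell^\star$ is the loss of the best concept and $K=U\ln(d/U)$. We ask whether $\ell^\star$ can be replaced by the *excess loss*, which counts only the loss above each trial's optimum. For experts this change is free. We show that for the worst structured class it multiplies $K$ by a factor between $\Omega(\sqrt U)$ and $O(\sqrt{U\ln d})$. The lower bound holds for all algorithms. The upper bound comes from a new, computationally inefficient algorithm that is given a bound on the excess loss.

The same exponent occurs in a natural class. For travelling salesman tours of the complete directed graph on $n$ nodes, the optimal $K$ is $n^{3/2\pm o(1)}$, and regret $n^{3/2-o(1)}$ can be forced even when one tour is optimal in every trial. The proof uses probabilistically checkable proofs but no complexity assumption. In contrast, permutations, and paths and spanning trees in complete graphs, keep $K=O(n\ln n)$.

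## 1 Introduction

A structured concept is a set of components, such as the edges of a path, and its loss is the total loss of those components. Koolen, Warmuth and Kivinen [KWK10] introduced *Component Hedge* (CH) for predicting with such concepts online. If each concept uses $U$ of $d$ components, then the regret of CH is at most

$$\sqrt{2\ell^\star K}+K,\qquad K=U\ln(d/U), \tag{1}$$

where $\ell^\star$ is the total loss of the best concept. *Expanded Hedge* (EH), which treats each of the $D$ concepts as an expert [FS97], guarantees only $K=U\ln D$. This is typically larger by the *range factor* $U$.

Bound (1) improves on a bound in terms of the number of trials only when the best concept is almost free. Yet a route may be the fastest on nearly every day and still take a long time. A sharper measure of difficulty is the *excess loss* $g^\star\le\ell^\star$, obtained by subtracting from each trial the least loss of any concept in that trial. Hedge is unaffected by this subtraction, and translation-invariant bounds are standard for experts [CBMS07, REGK14]. So EH satisfies its bound with $g^\star$ in place of $\ell^\star$, range factor included. Can (1) be improved in the same way?

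Excess-loss bounds have recently been studied on convex domains. Mayo [May26] determined the optimal rate for linear losses on $\ell_p$ balls with $2\le p<\infty$. Sakaue [Sak26] gave an upper bound for convex losses on any compact convex domain, with matching lower bounds for convex losses on several domains. Applied to the hull of a structured class, his theorem gives $K=O(\sqrt d\,U\ln(ed/U))$. For tours, neither this theorem nor the bound for EH brings $K$ below order $n^2$. The lower bounds of [KWK10] are at most of order $U\ln(d/U)$.

**Our contribution** We show that the worst-case exponent of $U$ in $K$ is $3/2$, halfway between those of CH and EH. For all $d\ge2U$ we construct a class that requires $K=\Omega(U^{3/2}\ln(d/U))$. We also give an algorithm, *Sample Hedge*, that comes within a factor $O(\sqrt{\ln d})$ of this value on every class with these parameters. It is tuned with a known bound on $g^\star$ and is not efficient.

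The exponent $3/2$ is already attained by directed tours, that is, by the permutations that have a single cycle. The class of all permutations has exponent $1$, although (1) is essentially the same for both classes. Table 1 collects our bounds.

The conclusion of [KWK10] asks how to build inequality constraints into the relative entropy. Excess loss gives one precise version of that question, since the excess loss of a trial is the slack of a valid inequality. We control these slacks without a range factor for the example classes of that paper. Our lower bounds show that no divergence does so for all classes.

Table 1: The term $K$ in regret bounds of the form (1)

| Class | Total loss (CH) | Excess loss (this paper) |
|---|---|---|
| $k$-sets | $k\ln(n/k)$ | $O(k\ln(en/k))$ |
| Truncated permutations | $k\ln n$ | $O(k\ln n)$ |
| Paths or spanning trees, complete graph | $O(n\ln n)$ | $O(n\ln n)$ |
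| Paths, acyclic graph of depth $U\ge2$ | $O(U\ln d)$ | $O(U\ln U\ln d)$ |
| Directed tours | $O(n\ln n)$ | $n^{3/2\pm o(1)}$ |
| Worst class, $d\ge2U$ | $U\ln(d/U)$ | $\Omega(U^{3/2}\ln\frac dU)$ and $O(U^{3/2}\ln\frac dU\sqrt{\ln d})$ |

**Paper outline** Section 2 presents Sample Hedge and its regret bound. Section 3 treats the easy classes, and Section 4 proves the two lower bounds. Section 5 shows that CH and EH can each pay the full range factor. Section 6 lists open problems.

## 2 Sample Hedge

**Prediction task** Let $\mathcal C\subseteq\{0,1\}^d$ and $D=|\mathcal C|$. In trial $t$ the algorithm draws a concept $C^t$, sees $\ell^t\in[0,1]^d$, and pays $C^t\cdot\ell^t$. Define

$$g_t(w)=w\cdot\ell^t-\min_{C\in\mathcal C}C\cdot\ell^t,\qquad g^\star=\min_{C\in\mathcal C}\sum_t g_t(C).$$

The expected regret equals $\sum_t\mathbb E\,g_t(C^t)-g^\star$. Let $R(\mathcal C,B)$ be the minimax expected regret over all finite loss sequences with $g^\star\le B$, where the algorithm knows $B$. Let $K(\mathcal C)$ be the least $K$ such that

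$$R(\mathcal C,B)\le\sqrt{2BK}+K\qquad\text{for all }B\ge0.$$

We write $\mathrm{Ent}$ for Shannon entropy and $\triangle(v'\|v)=\sum_i(v_i'\ln(v'_i/v_i)+v_i-v_i')$ for relative entropy. The Bregman divergence of a convex function $F$ is $\triangle_F$. All hidden constants are absolute.

### 2.1 The algorithm

Assume that every concept has exactly $U$ components and that $d\ge2U$. Both conditions can be arranged by adding dummy components of zero loss.

CH regularizes the distribution of one random component of the concept, whereas EH regularizes the distribution of the whole concept. Sample Hedge also regularizes samples of the intermediate sizes. Given a distribution $p$ on $\mathcal C$, draw $C\sim p$, and then draw components $I_1,I_2,\dots$ independently and uniformly from $C$. Let $P_jp$ be the law of $(I_1,\dots,I_{2^j})$, and let $w_p=\mathbb E_p[C]$ be the usage vector. Both are linear in $p$. Put

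$$J=\lceil\log_2U\rceil,\qquad\theta_j=3U\sqrt{2^{-j}\ln d},\qquad\epsilon_k=2^{-k}/d .$$

Trials of very small expected excess need a further term. Let $Q_k$ be the set of points within $\ell_1$-distance $\epsilon_k$ of $\mathrm{conv}(\mathcal C)$. Like every convex body in $\mathbb R^d$, it has a self-concordant barrier $F_k$ with parameter $\nu=O(d)$. Write $\|\cdot\|_w$ for the norm given by $\nabla^2F_k(w)$. We use three standard facts about interior points $w,w'$ [NN94, Nes04]:

- **(B1)** The ellipsoid $\{u:\|u-w\|_w\le1\}$ lies in $Q_k$.
- **(B2)** $\triangle_{F_k}(w'\|w)\ge r-\ln(1+r)$, where $r=\|w'-w\|_w$.
- **(B3)** If $w'+\alpha(w'-w)\in Q_k$ with $\alpha>0$, then $F_k(w')-F_k(w)\le\nu\ln(1+1/\alpha)$.

Shift $F_k$ so that its minimum on $\mathrm{conv}(\mathcal C)$ is zero. By (B3) it is at most $\nu\ln(1+2U/\epsilon_k)$ there. Hence the series below converges uniformly, and

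$$\Psi(p)=-\sum_{j=1}^J\theta_j\,\mathrm{Ent}(P_jp)-\theta_J\,\mathrm{Ent}(p)+\sum_{k\ge0}\epsilon_kF_k(w_p) \tag{2}$$

is continuous and convex. In trial $t$, Sample Hedge draws its concept from $p^{t-1}$, where

$$p^t=\operatorname*{argmin}_p\Phi_t(p),\qquad\Phi_t(p)=\Psi(p)+\eta\sum_{\tau\le t}g_\tau(p), \tag{3}$$

and $g_\tau(p)$ denotes the expected excess under $p$.

The ingredients have precedents. Approximation by sampling is Maurey's method [Pis81], and summing over sample sizes is a form of chaining, as in [CBL99]. Entropies are weighted by loss range in [BDHN17]. Barriers serve as regularizers in [AHR08]. Potentials at geometrically spaced scales occur in contextual search [LPS21], where they are built from inflated bodies, and in work on online inverse optimization.

### 2.2 Regret bounds

We first state the usual analysis of rule (3) in a form that we can reuse. The parameter $p$ may range over any compact convex set, provided that it specifies a random concept whose expected excess is affine in $p$.

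**Lemma 1** *Let $\Psi$ be continuous and convex with $\max\Psi-\min\Psi\le A$, and let $c\ge1$. Suppose that for every $0<\eta\le1/(2c)$ and every trial there is a function $F$, differentiable at $p=p^{t-1}$, such that $\Psi-F$ is convex and*

$$\eta\big(g_t(p)-g_t(p')\big)-\triangle_F(p'\|p)\le c\eta^2g_t(p)\qquad\text{for all }p'. \tag{4}$$

*Then $K(\mathcal C)\le8cA$.*

**Proof:** The slope of $\Phi_{t-1}$ at its minimizer $p$ towards any $p'$ is nonnegative. Since $\Phi_{t-1}-F$ is convex, it follows that $\Phi_{t-1}(p')-\Phi_{t-1}(p)\ge\triangle_F(p'\|p)$. Taking $p'=p^t$ and using (4),

$$\Phi_t(p^t)-\Phi_{t-1}(p^{t-1})\ge\eta(1-c\eta)\,g_t(p^{t-1}).$$

The left sides sum to at most $\eta g^\star+A$. So the regret is at most $2c\eta B+2A/\eta$. With $\eta=\min\{1/(2c),\sqrt{A/(cB)}\}$ this is at most $4\sqrt{cAB}+4cA$. ■

We need two facts about entropic terms. First, $x\ln x$ has slope $-\infty$ at zero. So at the minimizer (3), every weight inside an entropy is positive, unless it vanishes on the whole parameter set. This provides the differentiability required in Lemma 1. Second, if $\eta|f_i|\le\theta$ for all $i$, then maximizing over $v'$ gives

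$$\eta f\cdot(v-v')-\theta\triangle(v'\|v)\le\theta\sum_iv_i\Big(e^{-\eta f_i/\theta}-1+\frac{\eta f_i}\theta\Big)\le\frac{\eta^2}\theta\sum_iv_if_i^2. \tag{5}$$

**Theorem 2** *If every concept has $U$ components and $d\ge2U$, then $K(\mathcal C)=O\big(U^{3/2}\ln(d/U)\sqrt{\ln d}\big)$.*

**Proof:** We first bound the range of (2). The entropy of $P_jp$ is at most $2^j\ln d$. It is at least the conditional entropy given $C$, which is $2^j\ln U$. So the first sum has range at most

$$\sum_{j=1}^J\theta_j2^j\ln(d/U)=O\big(U^{3/2}\ln(d/U)\sqrt{\ln d}\big).$$

The second term obeys the same bound, because $\theta_J\le3\sqrt{U\ln d}$ and $\ln D\le U\ln(ed/U)$. The barriers contribute $O(\ln d)=O(U\ln(d/U))$.

It remains to verify (4) with $c=95$. Fix a trial, drop its index, and put $\gamma=g(p)$. If $\gamma=0$, take $F=0$.

*Case $0<\gamma\le1/d$.* Choose $k$ with $\epsilon_k/2<\gamma\le\epsilon_k$, and let $F(p)=\epsilon_kF_k(w_p)$. On $Q_k$ we have $g\ge-\epsilon_k$. By (B1), the dual local norm of $\ell$ at $w_p$ is therefore at most $\gamma+\epsilon_k\le2\epsilon_k$. By (B2), the left side of (4) is at most

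$$\epsilon_k\max_{r\ge0}\big(2\eta r-r+\ln(1+r)\big)=\epsilon_k\big(-2\eta-\ln(1-2\eta)\big)\le4\eta^2\epsilon_k\le8\eta^2\gamma.$$

*Case $\gamma>1/d$.* Let $F$ consist of the entropic terms of (2). We split $g$ into one piece for each term. For $0\le j\le J$, define an estimate of $g(C)$ and a thresholded version of it:

$$X_j=\frac U{2^j}\sum_{i\le2^j}\ell_{I_i}-\min_{C'}C'\cdot\ell,\qquad Y_j=(X_j-2\theta_j)_+ .$$

Since $\theta_0\ge U$, we always have $Y_0=0$ and $|X_0-g(C)|\le\theta_0$. For $j\ge1$, let $h_j$ be $Y_j-Y_{j-1}$ clipped to $[-5\theta_j,5\theta_j]$. It depends only on the first $2^j$ sampled components. Let

$$h(C)=g(C)-\sum_{j=1}^J\mathbb E[h_j\mid C].$$

Then $g(p')=\sum_j\mathbb E_{P_jp'}[h_j]+\mathbb E_{p'}[h]$ for every $p'$.

Call the sample *good* if $|X_j-g(C)|\le\theta_j$ for all $j$. By Hoeffding's inequality, given any $C$ the sample is bad with probability at most $2Jd^{-18}\le d^{-17}$. For a good sample,

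$$0\le g(C)-Y_j\le\min\{g(C),3\theta_j\},\qquad Y_j=0\ \text{ if }g(C)\le\theta_j .$$

As $3\theta_{j-1}<5\theta_j$, no clipping occurs. Thus $\sum_jh_j=Y_J$, and

$$\sum_j\frac{h_j^2}{\theta_j}\le25\sum_{j:\,\theta_j<g(C)}\theta_j\le86\,g(C).$$

For a bad sample we use $\sum_{j\ge1}\theta_j\le3\theta_0$. This bounds $\sum_jh_j^2/\theta_j$ by $75\theta_0$ and $|g(C)-\sum_jh_j|$ by $16\theta_0$. Since $75\theta_0d^{-17}\le1/d<\gamma$, we obtain

$$\sum_j\frac{\mathbb E[h_j^2]}{\theta_j}\le87\gamma,\qquad|h(C)|\le\min\{g(C),3\theta_J\}+\frac1d .$$

In particular $|h|\le4\theta_J$, and so $\mathbb E[h^2]/\theta_J\le4\,\mathbb E|h|\le8\gamma$. Applying (5) to each $h_j$ and to $h$, and adding the results, gives (4). ■

## 3 Applications

Many classes do much better than Theorem 2. Our main tool is to write the excess as a nonnegative loss on new components, and to apply the relative entropy of CH to those. Auxiliary and slack variables were combined with CH, for total loss, in [RW17, RHV18].

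**Lemma 3** *Let $\phi:\mathcal C\to\mathbb R_+^{d'}$. Suppose that for every loss vector there is $r\in[0,\rho]^{d'}$ with $g(C)=\phi(C)\cdot r$ for all $C$. Then for any prior $v^0\ge0$,*

$$K(\mathcal C)\le8\rho\max_C\triangle(\phi(C)\|v^0).$$

**Proof:** Use Lemma 1 on $\mathrm{conv}(\phi(\mathcal C))$ with $\Psi=F=\rho\triangle(\cdot\|v^0)$. Inequality (5) with $\theta=\rho$ gives (4) with $c=1$. ■

### 3.1 k-sets

Let $\tau$ be the $k$th smallest of the $n$ losses. Then

$$g(C)=\sum_iC_i(\ell_i-\tau)_++\sum_i(1-C_i)(\tau-\ell_i)_+ .$$

So we take $\phi(C)=(C,\mathbf 1-C)$ and $\rho=1$. This yields the binary relative entropy suggested in [KWK10]. With the uniform prior the divergence is $k\ln\frac nk+(n-k)\ln\frac n{n-k}$, and hence $K=O(k\ln(en/k))$.

### 3.2 Truncated permutations

Here $k$ rows are matched to distinct columns out of $n$. Linear programming duality provides $u_i$ and $v_j\ge0$ such that $r_{ij}=\ell_{ij}-u_i+v_j\ge0$ and

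$$g(C)=\sum_{i,j}r_{ij}C_{ij}+\sum_jv_j\Big(1-\sum_iC_{ij}\Big).$$

We may assume that some $v_j$ is zero. For $k<n$ this follows from complementary slackness, and for $k=n$ we shift $u$ and $v$. Hence all $u_i\le1$.

A pair in an optimal matching has $u_i=\ell_{ij}+v_j$, and an unmatched column has $v_j=0$. So all $u_i$ and $v_j$ lie in $[0,1]$, and $r_{ij}\le2$. Let $\phi$ append the column slacks to $C$. With the uniform prior the divergence is at most $k\ln(en)$, and so $K=O(k\ln n)$.

### 3.3 Paths

Write $\delta(u,v)$ for the distance from $u$ to $v$ under the current losses, and $s,t$ for the source and sink.

**The complete directed graph** All distances from $s$ are at most 1. So the reduced losses $\ell_{uv}+\delta(s,u)-\delta(s,v)$ lie in $[0,2]$. Along a path they sum to its excess. Taking $\phi(C)=C$ and prior $1/n$ on each edge gives $K=O(n\ln n)$.

**Acyclic graphs** Suppose that each of the $d$ edges lies on an $s$-$t$ path, and that the longest such path has $U\ge2$ edges. Reduced losses can now be as large as $U$, so we choose other components.

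The level of a node is the number of edges on a longest path to it from $s$, except that we move $t$ to level $2^J$, where $J=\lceil\log_2U\rceil$. Subdivide each edge into pieces that span one level, and let the first piece carry the loss. Each level then has at most $d$ nodes and at most $d$ outgoing edges.

For every dyadic interval $I$ of levels with length $|I|\ge2$, introduce a component for each triple $(u,v,z)$ of nodes that a path can visit at the start, middle and end of $I$. Its entry in $\phi(C)$ is $|I|$ if $C$ visits the triple, and zero otherwise. Its loss is

$$\frac{\delta(u,v)+\delta(v,z)-\delta(u,z)}{|I|}\in[0,1].$$

For $|I|=1$ we keep the edges $e=(u,z)$, with loss $\ell_e-\delta(u,z)$. The sum over all intervals telescopes to $C\cdot\ell-\delta(s,t)=g(C)$. With prior $|I|/d^3$ on each component of $I$, the divergence is at most $3(J+1)2^J\ln d$. Thus $K=O(U\ln U\ln d)$.

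### 3.4 Spanning trees

**Undirected trees** Consider any connected graph, and a distribution $q$ on its spanning trees that is proportional to a product of positive edge weights. For an edge set $E$, let $Z_E=\mathrm{rank}(E)-|T\cap E|$, where $T\sim q$.

Let $L$ and $L'$ be the reduced weighted Laplacians of $E$ and of its complement. By the Matrix-Tree Theorem,

$$\mathbb E\,z^{|T\cap E|}=\frac{\det(zL+L')}{\det(L+L')}=\prod_i(1-\lambda_i+\lambda_iz),$$

where $\lambda_i\in(0,1]$ are the $\mathrm{rank}(E)$ nonzero eigenvalues of $(L+L')^{-1}L$. This is the classical fact that $Z_E$ is distributed as a sum of independent Bernoulli variables. Consequently $\ln\mathbb E\,e^{-\eta Z_E}\le-(1-e^{-\eta})\mathbb E\,Z_E$.

The greedy algorithm shows that $g(T)=\int_0^1Z_{\{e:\,\ell_e\le\tau\}}\,d\tau$. By Hölder's inequality, the same bound therefore holds for $g$. The variational formula for relative entropy now gives, for every $q'$,

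$$\eta\big(g(q)-g(q')\big)-\triangle(q'\|q)\le\eta g(q)+\ln\mathbb E_q\,e^{-\eta g}\le\eta^2g(q). \tag{6}$$

EH is rule (3) with $\Psi=-\mathrm{Ent}$, and its distributions have product form. By Lemma 1 it achieves $K=O(\ln D)=O(n\ln n)$.

**Directed trees** Take the complete directed graph with a fixed root. By [Ful74] there are weights $y_S\ge0$ on the nonempty sets of non-root nodes such that $\sum_Sy_S$ is the optimal loss and $r_e=\ell_e-\sum_{S\text{ entered by }e}y_S$ is nonnegative. Let $T$ be the undirected tree underlying $C$, and let $E(S)$ be the set of edges inside $S$. Then

$$g(C)=r\cdot C+\sum_Sy_S\big(|S|-1-|T\cap E(S)|\big).$$

The last sum is nonnegative on all trees and vanishes at the optimum. So it is the excess of $T$ under the undirected losses $1-\sum_{S\ni u,v}y_S$. These lie in $[0,1]$, because the edge from the root to $v$ enters every $S\ni v$.

Use as parameter a pair $(w,q)$, where $w\in\mathrm{conv}(\mathcal C)$ and $q$ is a distribution on undirected trees with edge usages $w_{uv}+w_{vu}$. Let $\Psi=\sum_ew_e\ln w_e-\mathrm{Ent}(q)$, which has range $O(n\ln n)$. At the minimizer (3), $q$ is positive and maximizes entropy given its usages, so it has product form. Adding (5) for $r$ and (6) for the last sum gives (4) with $c=1$. Hence $K=O(n\ln n)$.

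## 4 Lower bounds

Both constructions use sets of concepts that are far apart in $\ell_1$-distance, but whose losses nearly agree in many orthogonal directions. A loss in one such direction causes little excess, while a random sequence of them still causes large regret.

Throughout, $m$ is a power of two and $H$ is the symmetric $m\times m$ Walsh-Hadamard matrix, so that $H_{ji}=\pm1$ and $H^2=mI$. The loss sequences are drawn at random before play. For each algorithm, some fixed sequence then forces at least the average regret.

### 4.1 The worst class

**Theorem 4** *There are constants $c_1,c_2>0$ such that for all $U\ge1$ and $d\ge2U$, some class with $U$ out of $d$ components per concept satisfies*

$$R(\mathcal C,B)\ge c_1\sqrt{B\,U^{3/2}\ln(d/U)}\qquad\text{for all }B\ge c_2U^{3/2}\ln(d/U).$$

*In particular, $K(\mathcal C)=\Omega(U^{3/2}\ln(d/U))$.*

**Proof:** Choose $m\in(U/2,U]$. Put $O=H/\sqrt m$, which is orthogonal, and $M=400$. We first find $X\subseteq\{\pm1\}^m$ such that

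$$\|O(x-x')\|_\infty\le2M\ \text{ for all }x,x'\in X,\qquad\mathbb E\max_{x\in X}z\cdot x\ge m/2, \tag{7}$$

where $z$ is a standard Gaussian vector.

We use the pigeonhole step of the partial coloring method [Bec81, Spe85]. Round each coordinate of $Ox/(2M)$ to a nearest integer. A real number $y$ rounds to an integer of absolute value at most $4y^2$, so the rounded vector has $\ell_1$-norm at most $m/M^2$. The number of such integer vectors is at most

$$\sum_{v\in\mathbb Z^m}e^{m/M-M\|v\|_1}=e^{m/M}\Big(1+\frac2{e^M-1}\Big)^m\le e^{3m/M}.$$

Hence some set $X$ of at least $2^me^{-3m/M}$ sign vectors has a common rounding. This gives the first part of (7).

The function $u(z)=\|z\|_1-\max_{x\in X}z\cdot x$ is nonnegative and $2\sqrt m$-Lipschitz. It vanishes when $\mathrm{sign}(z)\in X$. By Gaussian concentration,

$$e^{-3m/M}\le\mathbb P(u=0)\le e^{-(\mathbb Eu)^2/(8m)}.$$

So $\mathbb Eu\le m/4$. Since $\mathbb E\|z\|_1=m\sqrt{2/\pi}$, the second part of (7) follows.

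*The class.* Let $r=\lfloor\log_2(d/U)\rfloor$. The components are the pairs $(i,a)\in[m]\times\{\pm1\}^r$. Each $(x^1,\dots,x^r)\in X^r$ defines the concept that uses $(i,(x_i^1,\dots,x_i^r))$ for all $i\in[m]$. Add $U-m$ components that all concepts use, and enough unused components to reach $d$. The added components always have loss zero.

*The losses.* Let $\zeta$ be a standard Gaussian, and fix a constant $A$ with $\mathbb E(|\zeta|-A)_+^2\le(8M)^{-2}$. For each $b\in[r]$ and $j\in[m]$, play $N$ trials. In each of them draw a fresh $\zeta$, let $\sigma$ be $\zeta/A$ clipped to $[-1,1]$, and give component $(i,a)$ the loss $(1+\sigma H_{ji}a_b)/2$. A concept then has loss

$$\frac m2+\frac{\sigma\sqrt m}2\,(Ox^b)_j .$$

By (7) its excess is at most $M\sqrt m$. With $\kappa=rm^{3/2}$, every sequence thus has $g^\star\le MN\kappa$.

*The regret.* Any algorithm has expected loss $m/2$ per trial. By the symmetry of $\sigma$, its expected regret is

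$$\frac{r\sqrt m}2\,\mathbb E\max_{x\in X}s\cdot Ox,$$

where each $s_j$ is a sum of $N$ independent copies of $\sigma$. Write $As=\sqrt N(z-\xi)$, where $z$ is standard Gaussian and $\xi$ collects the clipped parts. Then $\mathbb E\xi=0$ and $\mathbb E|\xi_j|\le1/(8M)$.

Fix $x^0\in X$. Subtracting $x^0$ from $x$ does not change the expected maximum. So by (7) and the rotation invariance of $z$,

$$\mathbb E\max_{x\in X}(z-\xi)\cdot O(x-x^0)\ge\frac m2-2M\,\mathbb E\|\xi\|_1\ge\frac m4 .$$

The regret is therefore at least $\kappa\sqrt N/(8A)$. Take $N=\lfloor B/(M\kappa)\rfloor$, and note that $\kappa=\Theta(U^{3/2}\ln(d/U))$. ■

### 4.2 Tours

Let $\mathcal T_n$ be the class of Hamiltonian cycles of the complete directed graph on $n$ nodes. Here $U=n$ and $d=n(n-1)$, so Theorem 2 gives $K(\mathcal T_n)=O((n\ln n)^{3/2})$. We match the exponent for every budget, including $B=0$.

**Theorem 5** *There is a sequence $\kappa_n=n^{3/2-o(1)}$ such that for all large $n$ and all $B\ge0$,*

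$$R(\mathcal T_n,B)\ge\tfrac13\sqrt{\kappa_n(B+\kappa_n)}.$$

We embed a hard set of bit strings into the tours. Every 0/1 polytope is a face of some tour polytope [BS96], but we need more than this. The embedding must have nearly linear size. It must also be robust, because losses are bounded and excess is measured against *all* tours.

**Lemma 6** *There is a constant $c\in(0,1]$ with the following property. Let a Boolean circuit of size $s\ge q$ accept the nonempty set $Z\subseteq\{0,1\}^q$. For every $n$ above a threshold $s^{1+o(1)}$, one can mark some edges of the complete directed graph as forbidden, and choose distinct unmarked edges $e_1,\dots,e_q$, so that $z(C)=(C_{e_1},\dots,C_{e_q})$ satisfies:*

1. *Every $z\in Z$ equals $z(C)$ for some tour $C$ without forbidden edges.*
2. *Every tour $C$ has at least $c\cdot\mathrm{dist}(z(C),Z)$ forbidden edges, where $\mathrm{dist}$ is Hamming distance.*

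**Proof:** We use two known results.

*Expander codes* [SS96]. There is a constant $\delta>0$ such that for all $q$ there are $q$ parity checks on $2q$ bits, each reading $O(1)$ bits, for which any word of weight $w\le2\delta q$ violates at least $w$ checks.

*PCPs of proximity* [BGH⁺06]. Fix $\delta>0$. For a circuit of size $s$ there are $s^{1+o(1)}$ constraints, each reading $O(1)$ bits of the input and of an auxiliary proof. Every accepted input has a proof that satisfies all constraints. An input at relative distance more than $\delta$ from all accepted inputs violates a constant fraction of them, whatever the proof. By repeating constraints we may assume that there are at least $s$.

*Step 1: constraints that detect every distance.* The expander code has dimension at least $q$. So it has $q$ coordinates on which all patterns occur, and we identify these with $z$. A circuit of size $O(s)$ accepts exactly the codewords whose $z$-part is in $Z$. Take the PCP constraints for this circuit together with the parity checks. Every $z\in Z$ extends to a satisfying assignment.

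Now consider any assignment. If its $2q$-bit word is at distance $w\le2\delta q$ from an accepted word, then it violates at least $w\ge\mathrm{dist}(z,Z)$ parity checks. Otherwise it violates $\Omega(s)$ PCP constraints. In both cases there are $\Omega(\mathrm{dist}(z,Z))$ violations.

*Step 2: bounded occurrence.* Write each constraint as $O(1)$ clauses. As in [PY91], give each occurrence of a variable its own copy. Tie the variable and its copies together by equalities, two clauses each, along a bounded-degree graph of edge expansion at least 1.

Suppose that an assignment violates $v$ of the new clauses. Resetting every group to its majority value changes at most $v$ variables, and leaves at most $2v$ of the old clauses violated. By Step 1, $\mathrm{dist}(z,Z)=O(v)$. The formula has size $s^{1+o(1)}$, and each variable now occurs $O(1)$ times.

*Step 3: tours.* We show that the textbook reduction to Hamiltonicity [Sip12] is robust. A variable $v$ with $o$ occurrences becomes a row of nodes

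$$L_v,\ s_0,\ a_1,\ b_1,\ s_1,\ \dots,\ a_o,\ b_o,\ s_o,\ R_v,$$

in which neighbors are joined in both directions. We call the $s_i$ separators. A hub $h_v$ has edges to $L_v$ and $R_v$, and both of these have edges to the next hub in cyclic order.

Each clause becomes a node $y$. If the $i$th occurrence of $v$ is in that clause, add $a_i\to y\to b_i$ when the occurrence is positive, and $b_i\to y\to a_i$ when it is negated. To reach exactly $n$ nodes, stretch one hub into a path. All other edges are forbidden. A tour sets $v$ to true if and only if it uses the edge $e_v=(L_v,s_0)$.

Given a satisfying assignment, traverse the true rows rightwards and the false rows leftwards, and visit each clause from one of its true literals. This proves the first claim.

For the second claim, fix a tour, and call a row *clean* if no forbidden edge of the tour touches it. In a clean row each separator is crossed either rightwards or leftwards, since a tour has no 2-cycle.

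Suppose that $s_{i-1}$ and $s_i$ are crossed towards each other. Then $a_i$ and $b_i$ are both entered from separators, so both must be left towards a clause node. Only one of them has such an edge, which is a contradiction. Crossings away from each other are excluded in the same way. So all separators of a clean row are crossed rightwards if $v$ is true, and leftwards if $v$ is false.

Consider a false literal in a clean row. The node that has an edge to its clause is left towards a separator, so that edge is unused. Hence the node of a violated clause is entered either by a forbidden edge or from a row that is not clean. A forbidden edge touches at most two rows, and each row meets $O(1)$ clauses. So the number of violated clauses is at most a constant times the number of forbidden edges. Step 2 completes the proof. ■

**Proof of Theorem 5:** Let $m\ge2$, and let $Y$ be the least power of two with $Y\ge\sqrt{2m\ln(4m)}$. Put

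$$X=\{x\in\{\pm1\}^m:\ -Y\le(Hx)_i<Y\text{ for all }i\}.$$

Hoeffding's inequality and a union bound give $|X|\ge2^{m-1}$. By the Sauer-Shelah lemma, there is a set $S$ of $m/2$ coordinates on which $X$ realizes all sign patterns.

Encode $x\in X$ by writing each integer $(Hx)_i+Y$ in binary with $\log_2(2Y)$ bits. Let $Z$ be the set of encodings. Any bit string $z$ of this length decodes to a vector $y(z)\in[-Y,Y)^m$, and $z\in Z$ exactly when all entries of $Hy(z)$ are $\pm m$. The fast Walsh-Hadamard transform checks this with a circuit of size $O(m\log^2m)$.

Apply Lemma 6 with the largest $m$ that fits into $n$ nodes, so that $m=n^{1-o(1)}$. For $x\in X$, let $C_x$ be a tour without forbidden edges that encodes $x$.

The function $f_j(z)=(Hy(z))_j/Y$ is affine in the bits of $z$, with coefficients $a_{ji}\in[-1,1]$. On the encoding of $x$ it equals $mx_j/Y$. For $j\in S$ and $\sigma=\pm1$, define a loss vector as follows. Forbidden edges get loss $1$, edge $e_i$ gets loss $(1-c\sigma a_{ji})/2$, and all other edges get loss $1/2$.

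Let $\mathrm{bad}(C)$ count the forbidden edges of $C$. After subtracting a constant that is the same for all tours, and so affects neither regret nor excess, the loss of $C$ is

$$\tfrac12\big(\mathrm{bad}(C)-c\,\sigma f_j(z(C))\big). \tag{8}$$

Put $\lambda=cm/(2Y)$. For $C_x$, expression (8) equals $-\lambda\sigma x_j$. For an arbitrary tour,

$$\sigma f_j(z(C))\le\frac mY+\mathrm{dist}(z(C),Z)\le\frac mY+\frac{\mathrm{bad}(C)}c,$$

so (8) is at least $-\lambda$. Thus $C_x$ is optimal among all tours whenever $x_j=\sigma$.

Let $\kappa_n=\lambda m/2$. This is of order $m^{3/2}/\sqrt{\ln m}=n^{3/2-o(1)}$. Let $N$ be the largest odd integer with $N\le1+B/\kappa_n$. For each $j\in S$, play $N$ trials with independent uniform signs $\sigma$, and let $s_j$ be their sum.

Choose $x\in X$ with $x_j=\mathrm{sign}(s_j)$ for all $j\in S$. The total excess of $C_x$ is

$$\lambda\sum_{j\in S}(N-|s_j|)\le\kappa_n(N-1)\le B,$$

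so the sequence is within budget. Any algorithm has nonnegative expected loss (8) in each trial, whereas $C_x$ has total loss $-\lambda\sum_j|s_j|$. By Khintchine's inequality the expected regret is at least $\kappa_n\sqrt{N/3}$. Finally, $N\ge(1+B/\kappa_n)/3$. ■

## 5 Comparison to other algorithms

**Convex losses** The bound of [Sak26] has $K$ proportional to the Euclidean norm of the losses, here $\sqrt d$, times a subexponential mean width of the domain, here $O(U\ln(ed/U))$. For $d=O(U)$ this gives $K=O(U^{3/2})$, without the logarithm of Theorem 2. Theorem 4 shows that this order is optimal even for linear losses on a 0/1 polytope. For sparse classes, Theorem 2 replaces the factor $\sqrt d$ by $\sqrt{U\ln d}$.

**Expanded Hedge** There is a class with $U=\Theta(d)$ on which EH has regret $\Omega(d^{3/2}\sqrt T)$ in $T\ge d$ trials, for any learning rate [ABL14]. Since $g^\star\le UT$, EH needs $K=\Omega(U^2)$ there.

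**Component Hedge** CH fails in the same way, on a class where EH has no range factor. Take the spanning trees of the complete bipartite graph with two hubs and $n$ other nodes. In each tree, one of the $n$ nodes is attached to both hubs, and each of the rest to one hub. So $U=n+1$ and $D=n2^{n-1}$. By Section 3.4, EH has regret $O(\sqrt{nB}+n)$.

**Theorem 7** *Let $n\ge8$ be even and let $B\ge n^2$ be an integer. On this class, CH with the uniform prior and any fixed learning rate $\eta>0$ has regret at least $n\sqrt B/6$ on some sequence with $g^\star\le B$.*

**Proof:** CH updates to the minimizer of $\triangle(w\|w^{t-1})+\eta w\cdot\ell^t$ over the hull. This minimizer is unique, so it keeps the symmetries of the losses. Suppose that these symmetries leave just two usage values, and that the edges with the first value get loss 1 while the others get 0. The update then lowers the log-ratio of the two values by $\eta$, or stops at the boundary of the hull.

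First give loss 1 to the edges at one hub in every trial. Then $g^\star=0$. In each of the first $\lceil1/\eta\rceil$ trials the ratio is at least $1/e$, so CH has excess at least $(n+1)/(1+e)-1\ge n/8$. Its regret is at least $n/(8\eta)$.

For a second sequence, split the $n$ nodes into halves, and give loss 1 alternately to the edges at the first and at the second half. Every tree has excess 1 per pair of trials, and we play $B$ pairs.

Let $x$ be the probability that the doubly attached node is in the first half. The two usages are $\frac12+\frac xn$ and $\frac12+\frac{1-x}n$, and their log-ratio has derivative at most $4/n$ in $x$. By induction, $x\ge1/2$ at the start of each pair. So the first trial of the pair lowers $x$ to a value $x'$ with $x-x'\ge\min\{\eta n/4,1/2\}$. The regret in the pair is $x+(1-x')-1=x-x'$.

One of the two sequences therefore forces regret at least

$$\max\Big\{\frac n{8\eta},\ B\min\Big\{\frac{\eta n}4,\frac12\Big\}\Big\}\ge\frac{n\sqrt B}6 .\qquad■$$

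## 6 Conclusion

The range-free bound of Component Hedge extends to excess loss for sets, permutations, and paths and spanning trees in complete graphs, once a suitable entropy is chosen. It does not extend to all classes. Up to a logarithmic factor, the worst-case price in $K$ is the square root of the range factor, and tours pay this price up to a factor $n^{o(1)}$.

**Open problems** Theorems 2 and 4 leave a factor $\sqrt{\ln d}$ in $K$, and we do not know whether the factor $\ln U$ for acyclic graphs is needed. Sample Hedge keeps a distribution over all concepts. It is open whether its bound can be attained in polynomial time with an optimization oracle for the class. Finally, our natural hard class is NP-hard to optimize over. It would be interesting to find an efficiently optimizable class with exponent $3/2$, or to show that none exists.
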